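# CONDITIONAL LOWER BOUNDS ON THE SEARCH FOR MODES IN LEAST SQUARES WITH SEVERAL UNIMODAL COLUMNS

Claude

*Autonomous unpublished manuscript*

SUMMARY

Consider minimizing $\|\mathbf Y-\mathbf X\mathbf B^T\|_F^2$ over $J\times F$ matrices $\mathbf B$ with non-negative unimodal columns. Bro and Sidiropoulos showed that for one column the search for the mode comes free with two monotone regressions. We show that, if the Strong Exponential Time Hypothesis holds, this saving cannot be repeated for three or more columns. For fixed $F$ and integer data of size polynomial in $J$, trying all mode locations determines the minimum to within one in time $J^{F+1}$, up to logarithms. For every $F\ge3$ and $\varepsilon>0$, time $O(J^{F-\varepsilon})$ is impossible under the hypothesis. If $F\ge4$ and one row of $\mathbf Y$ may have missing values, time $O(J^{F+1-\varepsilon})$ is impossible, so exhaustive search has the optimal exponent. These are worst-case results. They hold for a fixed non-negative $\mathbf X$ whose columns may be arbitrarily close to orthogonal. Corresponding bounds are proved for oligomodal columns. With three columns, binary-coded data and the number of peaks as part of the input, the problem is NP-hard.

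KEY WORDS: unimodal least squares regression; mode location; missing values; oligomodal; lower bounds; Strong Exponential Time Hypothesis

## 1. INTRODUCTION

In curve resolution, spectra recorded at $J$ times are collected in a matrix $\mathbf Y$ and described by

$$\mathbf Y=\mathbf X\mathbf B^T+\mathbf E \tag{1}$$

The $F$ columns of $\mathbf X$ are pure spectra. The columns of $\mathbf B$ are time profiles, each expected to have one peak. Bro and Sidiropoulos [1] gave the name **UNIMODAL** to the least squares estimation of $\mathbf B$ for given $\mathbf X$ under this constraint. It is the basic step in fitting bilinear and PARAFAC models with unimodal profiles.

The problem is convex once the mode locations are fixed. For one column, early methods tried every location [2,3]. The main result of Reference 1 is that two monotone regressions handle all locations together, and Stout [4] gave a linear-time algorithm that also allows weights. Thus $J^2$ operations are reduced to $J$. For several columns, Reference 1 updates one column at a time. This never increases the loss but need not reach its minimum. Exhaustive search does reach it, at a cost of about $J^{F+1}$.

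How many of the $F$ searches can be removed? If the spectra are orthogonal and the data complete, all of them can, because the problem splits into $F$ one-column problems. We show that an arbitrarily small fixed overlap between the spectra changes the answer. Under the Strong Exponential Time Hypothesis (SETH), and at the accuracy specified in Section 2, the following holds.

| Data | Columns | Exhaustive search, up to logarithms | Excluded for every $\varepsilon>0$ |
|---|---|---|---|
| Complete | $F\ge3$ | $J^{F+1}$ | $O(J^{F-\varepsilon})$ |
| Missing values in one row | $F\ge4$ | $J^{F+1}$ | $O(J^{F+1-\varepsilon})$ |

With complete data at most one factor $J$ can be saved, which is the factor that Reference 1 saves for a single column. With missing values no power of $J$ can be saved. Four unimodal components with missing values is a practical setting: it occurs in the fluorescence application of Reference 1.

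### 1.1. Organization

Section 1.2 reviews related work. Section 2 states the problem and the cost of exhaustive search. Section 3 develops the lower bound and extends it to weighted and oligomodal regression. Section 4 gives a numerical instance of the building blocks. Proofs are collected in the Appendix.

Vectors and matrices are bold. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The words increasing and decreasing are used in the weak sense.

### 1.2. Background

Later algorithms for unimodal factorization use column-wise projections [5] or a brute-force heuristic for the peak positions, accelerated by a multi-grid method [6]. With fixed modes the problem is a form of multivariate isotonic regression [7]. For one column with any prescribed number of monotone pieces, dynamic programming takes polynomial time [8]. NP-hardness is known for non-negative factorization, where both factors are unknown and the rank grows [9], and for minimal unimodal decomposition on graphs [10]. We know of no earlier superlinear lower bound for problem **UNIMODAL** with a fixed number of columns.

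SETH [11] asserts that for every $\varepsilon>0$ there is a clause width for which satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$. By the sparsification lemma [12] it implies the following statement, which is the form we use.

**(H)** For every $\varepsilon>0$ there is a $C$ such that satisfiability of formulas with $n$ variables and $m\le Cn$ clauses cannot be decided in time $2^{(1-\varepsilon)n}n^{O(1)}$.

Several ideas in the proof are borrowed. Splitting the variables into groups and listing the assignments of each group comes from References 13 and 14. Computing by repeated removal of a leading digit resembles the iterated mod problem [15] and bit extraction in neural networks [16]. Sums of squared gate errors are used to simulate piecewise linear circuits by quadratic programs in Reference 17.

In our setting the quadratic form cannot be designed, since $\mathbf X$ fixes it. Only the data can be chosen. The work lies in making the regression pass a number along the rows of $\mathbf B$, and operate on it, at a cost that is exactly independent of that number.

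## 2. DEFINING THE PROBLEM

Fix an integer $p\ge1$ and let

$$\mathbf X=\begin{bmatrix}p\,\mathbf I_F\\ \mathbf 1^T\end{bmatrix} \tag{2}$$

Each analyte has one selective channel, and all share the last channel. The cosine between two columns is $1/(p^2+1)$.

A vector is *$k$-modal* if its successive differences can be divided into $2k$ consecutive, possibly empty, runs that are alternately non-negative and non-positive, beginning with non-negative. Unimodal means $1$-modal. With $F$ such columns there are $P=(2k-1)F$ turning points to be located. Until Section 3.2 the reader may take $k=1$ and $P=F$.

**Problem 1**

Given an $(F+1)\times J$ matrix $\mathbf Y$ of non-negative integers not exceeding $J^c$, return a number within one of

$$\min\|\mathbf W\circ(\mathbf Y-\mathbf X\mathbf B^T)\|_F^2\quad\text{subject to: the columns of }\mathbf B\text{ are non-negative and }k\text{-modal}$$

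Here $\circ$ is the element-wise product. For *complete data* all elements of $\mathbf W$ are one. For *missing values*, $\mathbf W$ is part of the input and some elements of its last row may be zero instead.

The numbers $F,p,k,c$ are constants. The following routine bound is our benchmark.

**Lemma 1**

In both cases Problem 1 can be solved in time $J^{P+1}(\log J)^{O(1)}$. If optimal turning points are supplied, time $J(\log J)^{O(1)}$ suffices.

By the second statement, our lower bounds also apply to merely finding optimal mode locations.

## 3. A LOWER BOUND FOR UNIMODAL LEAST SQUARES REGRESSION

Each mode location will select an assignment to one group of Boolean variables. The fitted matrix adds up numerical codes of these assignments. Its remaining rows, in which all columns decrease, test whether every clause is satisfied.

Let $F\ge3$. Choose $\omega>0$ so that the inverse of $\mathbf G=\omega\mathbf X^T\mathbf X$ has unit diagonal. The off-diagonal elements of $\mathbf G^{-1}$ then equal $-h$, where

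$$h=\frac1{p^2+F-1}\le\frac13$$

Put $g=h/(1-h)$ and $\sigma=1-2hg$.

We first work with a more flexible problem, called a *layout*. Its unknown is a real $J\times F$ matrix $\mathbf Z$, whose rows $\mathbf z_j^T$ are called *sites*. Its objective is

$$\Psi(\mathbf Z)=\sum_j\mathbf z_j^T\mathbf G_j\mathbf z_j+\text{an affine function of }\mathbf Z \tag{3}$$

Here $\mathbf G_j=\mathbf G$, except that $\mathbf G_j=\omega p^2\mathbf I$ at a site with a missing value. A *junction* is a pair of successive entries in a column. Certain stretches of a column, called *windows*, are required to be unimodal. Every junction that is not inside a window is *free* (unconstrained), *tied* (equal entries) or *falling* (the first entry is at least the second). Lemma 6 converts our layouts into instances of Problem 1.

We describe layouts by naming entries. The symbol $\ell\times[x,w]$ stands for $\ell$ consecutive sites in which one column holds $x$ and another holds $w$. Adjacent entries with the same name are tied. All other junctions are free unless stated otherwise.

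Unnamed entries can therefore be minimized out site by site. What remains is the form given by the inverse of a principal submatrix of $\mathbf G^{-1}$. For one, two and three named entries it is

$$q(x)=x^2,\qquad q(x,w)=x^2+\frac{(w+hx)^2}{1-h^2},\qquad q(x,w,y)=q(x,w)+\frac{(y+g(x+w))^2}{\sigma} \tag{4}$$

These forms are symmetric in their arguments.

A *module* is a stretch of sites with an input entry $x$ in its first site and an output entry $y$ in its last. Let $C$ be its contribution to (3). The module *realizes* a set of maps with *weight* $K$ if two conditions hold.

(i) Every feasible choice of its entries satisfies, for some map $\phi$ in the set,

$$C+Ky^2-Kx^2\ \ge\ K\,(y-\phi(x))^2 \tag{5}$$

(ii) For every real $x$ and every $\phi$ in the set, some feasible choice has $y=\phi(x)$ and makes the left side of (5) zero.

A *chain* consists of modules of equal weight $K$, each output tied to the next input, followed by $K$ sites that name only the last output. The terms $Ky^2-Kx^2$ telescope. With unnamed entries minimized out, the cost of a chain with first input $x_0$ is $Kx_0^2$ plus the sum of the left sides of (5).

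We need two kinds of module. The first rests on the observation in Reference 1 (Claim 1) that a unimodal regression can have several solutions. We need $N$ solutions with prescribed last elements.

**Lemma 2**

Let $\kappa>0$ and $\tau_1\le\dots\le\tau_N$. Put $R_i=(3N-3i+1+\kappa)\tau_i$ and let $\eta\ge10\max_i|R_i|$ be positive. Define $a_i\ge b_i$ by

$$a_i+b_i=3\eta-R_i,\qquad a_i^2+b_i^2=5\eta^2-R_i\tau_i$$

Let $\mathbf d\in\mathbb R^{3N}$ consist of the triples $(a_i,b_i,-a_i-b_i)$ in order, with $3\eta$ added to its last element. For $\mathbf t\in\mathbb R^{3N}$ write $s=t_{3N}$ and

$$S(\mathbf t)=5\eta^2+\sum_j(t_j^2-2d_jt_j)$$

(a) If $\mathbf t$ is unimodal, then $S(\mathbf t)+\kappa s^2\ge(\kappa+1)(s-\tau_i)^2$ for some $i$.

(b) For each $i$, some unimodal $\mathbf t$ has $s=\tau_i$ and $S(\mathbf t)+\kappa s^2=0$.

(c) If $\mathbf t$ is increasing, then $S(\mathbf t)\ge2\eta^2$.

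**Lemma 3 (selector)**

There are a rational $\rho\in(0,1)$ and a positive integer $K_0$, depending only on $h$, with the following property. For any reals $o_1,\dots,o_N$ and any multiple $K\ge8N$ of $K_0$, a module with $O(K)$ sites realizes the maps

$$x\mapsto-\rho x+o_i,\qquad i=1,\dots,N$$

with weight $K$. It has one window, built from Lemma 2 with any admissible $\eta$, and no falling junction. Its input, output and window lie in any three prescribed distinct columns.

We call this a *peak selector*. Negating all entries of a peak selector for the numbers $-o_i$ gives a *valley selector* for the numbers $o_i$. Its window is required to be the negative of a unimodal vector. The sites occupied by a window form a *zone*.

The second module makes no choice. It applies a non-monotone map using monotonicity constraints alone.

**Lemma 4 (fold)**

Let $r=h^2/(6-2h^2)$. The integer $K_0$ can be chosen so that, for every real $\theta$ and every positive multiple $K$ of $K_0$, a module with $O(K)$ sites and no window realizes

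$$x\mapsto r\max\{x-\theta,\ h(\theta-x)\} \tag{6}$$

with weight $K$. Its input and output lie in any two prescribed distinct columns.

Folds suffice to check a formula.

**Lemma 5**

Let $\nu,m\ge1$ be integers and $U_l=m(3\nu+3)^l$. For $x=\sum_{l=1}^m s_lU_l$ with digits $s_l\in\{0,\dots,\nu\}$, let $\chi(x)$ be one if all digits are positive and zero otherwise. For any $\lambda>0$ and $\lambda'$, a composition of $3(\nu m+m-1)$ maps of the form (6) sends $\lambda x+\lambda'$ to $\alpha\chi(x)+\alpha'$ for all such $x$. Here

$$\alpha=\lambda\,(r^3h^2)^{\nu m+m-1}$$

and $\alpha'$ is an explicit constant that does not depend on $\lambda'$.

Finally, free and tied junctions can be enforced through the data.

**Lemma 6**

Let $A\ge2$, and consider a layout with the following properties.

(a) All windows belong to selectors with a common parameter $\eta$. Each column has $2k-1$ windows, alternately peak and valley, beginning with a peak.

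(b) In the column of its window, each selector is followed by a free junction. All falling junctions come after all selectors.

(c) All $|R_i|\le A$. The affine terms other than those of the selectors involve only entries outside the zones, do not depend on $\eta$, and have coefficients at most $A$ in absolute value.

(d) $\min\Psi\le0$ for every $\eta\ge10A$.

Then one can explicitly choose $\eta$, a real matrix $\mathbf Y\ge0$ and a number $\Gamma$, all bounded by $(JA)^{O(1)}$, such that the minimum in Problem 1 for this $\mathbf Y$ equals $(\min\Psi+\Gamma)/\omega$. The implied constant depends only on $F$ and $p$.

Together these give the first main result.

**Theorem 1**

Assume SETH. For every $F\ge3$, $p\ge1$ and $\varepsilon>0$ there is a $c$ such that Problem 1 with unimodal columns and complete data cannot be solved in time $O(J^{F-\varepsilon})$.

*Proof*

See Appendix.

The non-negativity constraint is inactive at the solutions of the constructed instances. This theorem and the next two therefore also hold without it.

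### 3.1. Weighted unimodal least squares regression

For one column, weights do not change the order of the running time [4]. For four columns they allow one more group of variables to be searched.

After the selectors, hold one column constant at the sum of the selected codes. The other columns then have room for many short chains of folds. With complete data these chains cannot read the constant column, because changing its level only translates the optimal values of the other columns. A missing value changes $\mathbf G_j$ at one site and breaks this invariance. Each chain can then read the sum and test it against one assignment of the extra group.

**Theorem 2**

Assume SETH. For every $F\ge4$, $p\ge1$ and $\varepsilon>0$ there is a $c$ such that Problem 1 with unimodal columns and missing values cannot be solved in time $O(J^{F+1-\varepsilon})$.

*Proof*

See Appendix.

By Lemma 1, the exponent $F+1$ is exact.

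### 3.2. Oligomodal least squares regression

In a $k$-modal column, every peak and every valley can hold a selector.

**Theorem 3**

(a) For every fixed $k$, Theorems 1 and 2 hold for $k$-modal columns with the exponents $(2k-1)F-\varepsilon$ and $(2k-1)F+1-\varepsilon$ respectively.

(b) Let $F=3$, let $p$ be fixed and let the data be complete. If $k$ is part of the input and the elements of $\mathbf Y$ are arbitrary non-negative integers written in binary, Problem 1 is NP-hard.

*Proof*

See Appendix.

The second exponent in (a) again matches Lemma 1. Part (b) does not use SETH. It shows that the polynomial-time solution for one column [8] has no counterpart for three, unless P = NP.

## 4. WORKED EXAMPLE

Take $F=3$ and $p=1$, so that $h=1/3$ and $r=1/52$. For the fold with $\theta=0$, minimize out all entries except $x$, $y$ and one internal value $w$. The left side of (5), divided by $K$, becomes

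$$\tfrac12\left(w+\tfrac x3\right)_+^2+2y^2+\tfrac23yw+w^2+\tfrac{68}{1851}\left(x+\tfrac{y+w}2\right)_-^2-\tfrac{17}{468}x^2$$

For $x=1$ the minimizer is $(y,w)=(1/52,-3/26)$. For $x=-1$ it is $(1/156,5/312)$. The output is positive in both cases, and the minimum is zero in both cases. Blocks are pooled in a different column in the two cases, and their lengths have been chosen to make the costs equal.

Three folds perform a conditional subtraction. Omit the factor $r$ in (6) and use the thresholds $1$, $4$ and $13/12$ in turn. The inputs $0,1,3,4$ are sent to $5/36,\ 9/36,\ 5/36,\ 9/36$. Up to an affine change of scale, three has been subtracted from exactly those inputs that are at least three.

## 5. CONCLUSIONS

Under SETH, the free mode search of Reference 1 has a definite limit. With three or more columns at most one factor $J$ of exhaustive search can be saved. With four or more columns and missing values, exhaustive search has the best possible exponent.

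The bounds concern worst-case data and a relative accuracy that is an inverse power of $J$. They do not exclude fast algorithms for a fixed relative error or for typical chemical data. We have not determined where between $F$ and $F+1$ the exponent lies for complete data, or for $F=3$ with missing values. The case $F=2$ is also left open.

## APPENDIX

**Proof of Lemma 1**

Cut each column into $2k$ consecutive, possibly empty, segments. Require these to be non-negative and alternately increasing and decreasing, with no constraint across the cuts. A difference across a cut can be assigned to a run of the appropriate sign. Hence the union of these $O(J^P)$ convex cones is exactly the feasible set.

Projection onto one cone consists of monotone regressions followed by clipping at zero, and takes $O(J)$ operations [4]. Half the Hessian of the loss has its eigenvalues in $[p^2,p^2+F]$. A projected gradient step of suitable fixed length therefore contracts the distance to the minimizer by the factor $F/(p^2+F)$. Thus $O(\log J)$ steps, rounded to $O(\log J)$ bits, give the minimum over the cone to within one. ■

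**Proof of Lemma 2**

Since $|\tau_i|\le|R_i|\le\eta/10$ and $R_i\tau_i\ge0$,

$$(a_i-b_i)^2=\eta^2+6\eta R_i-R_i^2-2R_i\tau_i\in[0.37\eta^2,\ 1.6\eta^2]$$

Thus $a_i,b_i$ are real and $b_i\ge0.8\eta$. Note also that $\sum_{j\ge3i}d_j=R_i$.

(a) Suppose a mode of $\mathbf t$ lies in triple $i$, and write $\tau=\tau_i$. An earlier triple $l$ has increasing values $t\le t'\le t''$. Its linear terms in $S$ equal $2a_l(t''-t)+2b_l(t''-t')$, so its contribution is non-negative. Elements $3i-2$ and $3i-1$ contribute at least $-a_i^2-b_i^2=R_i\tau-5\eta^2$. The remaining elements, together with $\kappa s^2$, contribute

$$\sum_{j\ge3i}(t_j-\tau)^2+\kappa(s-\tau)^2-R_i\tau+2\Big[\sum_{j\ge3i}(\tau-d_j)t_j+\kappa\tau s\Big]$$

It suffices to show that the bracket is non-negative. Its coefficients sum to zero, so summation by parts turns it into

$$\sum_{j=3i}^{3N-1}c_j(t_j-t_{j+1}),\qquad c_j=\sum_{j'>j}d_{j'}-(3N-j+\kappa)\tau$$

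For $l>i$ we have

$$c_{3l-1}=(3N-3l+1+\kappa)(\tau_l-\tau),\qquad c_{3l-2}=c_{3l-1}+b_l-\tau,\qquad c_{3l-3}=c_{3l-2}+a_l-\tau$$

All these are non-negative, and $\mathbf t$ decreases from element $3i$ onwards. This proves (a).

(b) Take $\mathbf t=(0,\dots,0,a_i,b_i,\tau_i,\dots,\tau_i)$ with $a_i$ in position $3i-2$.

(c) As in (a), the first $N-1$ triples contribute at least zero. The last triple of $\mathbf d$ is $(a_N,b_N,R_N)$, which is decreasing with mean $\eta$. By Chebyshev's sum inequality, $\sum d_jt_j\le\eta\sum t_j$ on that triple. Its contribution is therefore at least $-3\eta^2$. ■

**Proof of Lemma 3**

Define the positive rational numbers

$$\gamma=\frac h4,\qquad \rho=\frac{\gamma(1-h-h^2)}{1+\gamma h}<\frac h4,\qquad \beta=\frac{\gamma(1-h)(1+\rho)}{h-\rho}<\frac13$$

Let $Q=\sigma\beta\,q(x,w,y)+(1-h^2)\gamma\,q(y,w)+y^2$. In terms of $s=w+hx$, equation (4) gives

$$Q=\sigma\beta\Big(x^2+\frac{s^2}{1-h^2}\Big)+\beta(y+hx+gs)^2+\gamma(s-hx+hy)^2+\big(1+(1-h^2)\gamma\big)y^2$$

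At $(x,s,y)=(1,0,-\rho)$, using $g(1-h)=h$,

$$\tfrac12\partial_sQ=\beta g(h-\rho)-\gamma h(1+\rho)=0,\qquad \tfrac12\partial_yQ=\gamma(1-h-h^2)-\rho(1+\gamma h)=0$$

Consequently

$$Q=a_0x^2+Q_0(s,\ y+\rho x) \tag{7}$$

where $Q_0(s,y)$ is the value of $Q$ at $x=0$. Thus the preferred value of $s$ is zero whatever the input. The rational number $a_0$ is at most the value of $Q$ at $(1,0,0)$, so $a_0\le\sigma\beta+(\beta+\gamma)h^2<1/2$. The form $Q_0$ is positive definite and has a positive cross term. Hence

$$Q_0(s,y)=\kappa_0s^2+\kappa_1(y+\mu s)^2\ \ge\ y^2 \tag{8}$$

with positive rational $\kappa_0,\kappa_1,\mu$. The inequality follows from the definition of $Q$.

Apply Lemma 2 with $\kappa=(1-h^2)K\kappa_0$ and with the numbers $\tau_i=-o_i/\mu$, reindexed in increasing order. The module is

$$\big(K(1-a_0)-3N\big)\times[x],\quad [x,w_1],\dots,[x,w_{3N}],\quad K\sigma\beta\times[x,w,y],\quad K(1-h^2)\gamma\times[w,y]$$

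The entries $w_1,\dots,w_{3N}$ form the window, and $w_{3N}$ is tied to $w$. All lengths are positive, and they are integers for a suitable $K_0$. Put $t_j=w_j+hx$, so that $\mathbf t$ is unimodal exactly when the window is. The affine term of the module is $(5\eta^2-2\sum_jd_jt_j)/(1-h^2)$.

With unnamed entries minimized out, (4), (7) and (8) give

$$C+Ky^2-Kx^2=\frac{S(\mathbf t)+\kappa s^2}{1-h^2}+K\kappa_1(y+\rho x+\mu s)^2$$

By Lemma 2(a), for some $i$ this is at least

$$K\,Q_0(s-\tau_i,\ y+\rho x+\mu\tau_i)\ \ge\ K(y+\rho x-o_i)^2$$

By Lemma 2(b), it can be made zero with $y=-\rho x+o_i$, for any $x$ and $i$. ■

**Proof of Lemma 4**

First let $\theta=0$. Put

$$v=(2-h^2)r,\qquad y_0=hr,\qquad w_0=g(2-h)r,\qquad e=\frac{v}{1-g(y_0+w_0)}$$

Since $h\le1/3$, we have $r\le1/52$, $w_0<h$, $g(y_0+w_0)<1/2$ and $0<v<e<1/13$. The module is

$$K\Big(\frac{1+h^2}2-v\Big)\times[x],\quad K\frac{1-h^2}2\times[x,w'],\quad K\sigma e\times[u,w,y],\quad K(1-h^2-\sigma e)\times[w,y]$$

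Here $u$ lies in the column of $x$, and $w$ in the column of $w'$. There are two falling junctions, $x\ge u$ and $w'\ge w$, and no affine term. All lengths are positive integers for a suitable $K_0$.

Minimize over the unnamed entries and over $u$ and $w'$. By (4), the left side of (5) becomes $K(T-vx^2)$, where

$$T=\tfrac12(w+hx)_+^2+2y^2+2hyw+w^2+e\,\big(x+g(y+w)\big)_-^2$$

The function $T$ is convex, continuously differentiable and positively homogeneous of degree two. A stationary point in $(y,w)$ is therefore a minimizer, and at such a point $T=\frac12x\,\partial_xT$ by Euler's identity.

For $x=1$, take $y=r$ and $w=-h/(3-h^2)$. The first term of $T$ is positive and the last vanishes. The stationarity equations

$$2y+hw=0,\qquad \tfrac12(w+h)+hy+w=0$$

hold, and $T=h(w+h)/2=v$.

For $x=-1$, take $(y,w)=(y_0,w_0)$. The first term vanishes, and $e\,(x+g(y+w))=-v$. The stationarity equations

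$$2y+hw=gv,\qquad hy+w=gv$$

follow from $g(1-h)=h$. Again $T=v$.

By homogeneity, for every $x$ the minimum of $T$ is $vx^2$, attained with $y=r\max(x,-hx)$. Since $T-y^2$ is still convex,

$$T\ge vx^2+\big(y-r\max(x,-hx)\big)^2$$

This proves the case $\theta=0$.

For general $\theta$, evaluate the same cost after subtracting $\theta$ from every entry of the input column, and add $K(2\theta x-\theta^2)$. Only affine terms change, and the constraints are invariant under this translation. The left side of (5) becomes its former value at the input $x-\theta$. ■

**Proof of Lemma 5**

Write $f_\theta(x)=\max\{x-\theta,h(\theta-x)\}$. For $\lambda>0$,

$$f_{\lambda\theta+\lambda'}(\lambda x+\lambda')=\lambda f_\theta(x)$$

Thus increasing affine changes of the input, including the factors $r$, can be absorbed into the thresholds.

Let $U/2\le\Delta\le U\le V$. On $[0,U/3]\cup[U,V]$ define the *conditional subtraction* $D_{U,\Delta}$, which fixes the lower interval and subtracts $\Delta$ on the upper one. Put $\theta=U/3$ and $b=h\Delta/(1+h)$. Since $h\le1/3$,

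$$h\theta\le b\le U-\theta$$

Apply $f_\theta$, then $f_V$, then $f_{h(V-b)}$. A point of the lower interval follows the path

$$x\mapsto h(\theta-x)\mapsto h\big(V-h(\theta-x)\big)\mapsto h^2(x-\theta+b/h)$$

A point of the upper interval follows

$$x\mapsto x-\theta\mapsto h(V-x+\theta)\mapsto h^2(x-\theta-b)$$

As $b+b/h=\Delta$, the result is $h^2(D_{U,\Delta}(x)-\theta+b/h)$ in both cases. So three maps (6) perform one conditional subtraction, up to a shift and the scale factor $r^3h^2$.

Take $V=U_{m+1}$. For $l=m,m-1,\dots,1$, apply $D_{U_l,U_l-1}$ once and then $D_{U_l,U_l}$ a total of $\nu-1$ times. This clears digit $l$, and adds one to a counter in the units position exactly when $s_l>0$. Every step is defined, because the lower digits and the counter amount to at most

$$\nu\sum_{l'<l}U_{l'}+m\le U_l/3$$

The result is the number of positive digits. A further $m-1$ applications of $D_{1,1}$ leave $\chi(x)$. ■

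**Proof of Lemma 6**

We change the problem in three steps, preserving its minimum. The numbers $A_1,A_2,A_3,M_1,M_2,\eta,\Lambda$ below can be taken to be sufficiently large fixed powers of $JA$. All minima exist, since the objectives are coercive and the feasible sets are closed.

*Step 1: ties next to a window.* We describe peak selectors; for valley selectors reverse the signs. The *tail* of a selector consists of $w_{3N}$ and the entries named $w$. Untie the tail, require window and tail together to be unimodal, and add the penalty

$$M_1\,(\text{first entry of the tail}-\text{last entry of the tail})$$

Let $\boldsymbol\zeta$ list all entries outside the zones, together with the number $s=w_{3N}+hx$ of each selector. A zone costs at least $S(\mathbf t)/(1-h^2)$. Since $(\kappa+1)|\tau_i|\le A$, Lemma 2(a) gives $S\ge s^2-2A|s|$. If the window is increasing, averaging this with Lemma 2(c) gives $S\ge\eta^2+s^2/2-A|s|$. Hence, for a constant $c_0>0$,

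$$\Psi\ge c_0\|\boldsymbol\zeta\|^2-A_1(1+\|\boldsymbol\zeta\|) \tag{9}$$

and $\eta^2$ may be added on the right if some window is increasing. The penalties total at most $A_1M_1\|\boldsymbol\zeta\|$ in absolute value, because each $x$ also occurs outside the zones. Here $A_1$ depends on neither $M_1$ nor $\eta$.

If a tail has a strict rise, its window is increasing. The penalized objective is then at least

$$\eta^2-A_1-A_1^2(1+M_1)^2/(4c_0)$$

We choose $\eta\ge10A$ after $M_1$ so that this is positive. By (d), all tails are then decreasing at a minimizer. The penalties are thus non-negative, and (9) gives $\|\boldsymbol\zeta\|\le A_2$, independently of $M_1$ and $\eta$.

Let $\Delta$ be the total drop along the tails. Overwriting each tail by its first entry preserves feasibility. It changes only entries outside the zones, each by at most $\Delta$. It therefore raises $\Psi$ by at most $A_3\Delta$, with $A_3$ independent of $M_1$ and $\eta$, and it removes the penalty $M_1\Delta$. Taking $M_1>A_3$ forces $\Delta=0$, so the minimum is unchanged.

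From now on each window includes its tail. It has a free junction on either side.

*Step 2: the remaining ties.* Give each junction outside the windows a direction. It is upward if the next window in its column is a peak, and downward otherwise. By (a) and (b), falling junctions are downward. Replace each tie by the inequality in its direction. Add $M_2$ times the sum $\Delta$ of the corresponding non-negative differences, which is a linear term.

The matrix $\mathbf Z=\mathbf 0$ is feasible and has no penalty. Minimizers are therefore bounded by $(JA)^{O(1)}$ independently of $M_2$. A jump at a former tie can be removed by translating all later entries of that column, which leaves every other difference unchanged. Removing all such jumps moves each entry by at most $\Delta$. It raises the objective of Step 1 by at most $(JA)^{O(1)}\Delta$. For large $M_2$, minimizers thus have $\Delta=0$. Call the resulting objective $\Psi_2$.

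*Step 3: free junctions.* Choose $\Lambda$ so that every real matrix with $\Psi_2(\mathbf Z)\le\Psi_2(\mathbf 0)$ lies in the cube $\max|z_{jf}|<\Lambda/2$. Let $\mathbf L$ be a matrix whose columns step by $\Lambda$ in the assigned direction at free junctions and are constant across all other junctions. Let the smallest entry of each column be $\Lambda$.

For $\mathbf Z$ in the cube, $\mathbf B=\mathbf L+\mathbf Z$ is positive and moves strictly in the assigned direction at each free junction. Each of the $2k-1$ windows of a column is thus flanked by strict moves in opposite directions. If the column is $k$-modal, each window accounts for exactly one change of run, and no changes occur elsewhere. It follows that, within the cube, $\mathbf B$ is feasible for Problem 1 exactly when $\mathbf Z$ is feasible for Step 2. Since $\mathbf Z=\mathbf 0$ is feasible in both senses, both minima of $\Psi_2$ are attained in the cube and are equal.

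Finally let $\mathbf Z^*$ be the unconstrained minimizer of $\Psi_2$. It can be computed site by site and lies in the cube. Put $\mathbf Y=\mathbf X(\mathbf L+\mathbf Z^*)^T\ge0$ and $\Gamma=-\Psi_2(\mathbf Z^*)$. The quadratic part of $\Psi_2$ is still that of (3), so

$$\omega\,\|\mathbf W\circ(\mathbf Y-\mathbf X\mathbf B^T)\|_F^2=\Psi_2(\mathbf B-\mathbf L)+\Gamma$$

for every $\mathbf B$. ■

**Proof of Theorem 1**

We may assume $\varepsilon<1$. We write the proof in terms of $P$, which here equals $F$, so that it can be reused.

*The layout.* Take a formula with $n$ variables and $m$ clauses. After adding dummy variables, split the variables into $\nu=P$ equal groups, each having $N=2^{\lceil n/\nu\rceil}$ assignments. The *code* of an assignment to a group is the sum of $U_l$ over the clauses $l$ in which it makes a literal true. A sum $x$ of one code from each group has digits in $\{0,\dots,\nu\}$. The combined assignment satisfies the formula exactly when $\chi(x)=1$.

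Build a chain of weight $K=\Theta(N)$, beginning with $P$ selectors. Selector $f$ has its window in column $f$, its input in column $f+1$ and its output in column $f+2$, all modulo $F$. Its numbers $o_i$ are the codes of group $f$ multiplied by $(-\rho)^{f-P}$. Starting from $x_0=0$, the selected maps produce exactly the sum of the selected codes. Continue with the folds of Lemma 5, taking $\lambda=1$ and $\lambda'=0$. The number of sites satisfies $N\le J=O(Nm)$.

Let $\Psi_0$ be the cost of the chain and $y$ its last output. Set

$$\Psi=\Psi_0-2\delta\,(y-\alpha'),\qquad \delta=\alpha/J^3 \tag{10}$$

*The gap.* By property (ii) of modules, every assignment gives a feasible $\mathbf Z$ with $\Psi_0=0$ and $y-\alpha'=\alpha\chi$. Hence $\min\Psi\le0$ always, and

$$\min\Psi\le-2\delta\alpha\quad\text{if the formula is satisfiable} \tag{11}$$

Conversely, take any feasible $\mathbf Z$. Inequality (5) supplies a map for each module, and hence an assignment. Call $x_0$ and the differences $y-\phi(x)$ of the modules the *errors*, and let $E$ be their sum of squares. Then $\Psi_0\ge E$.

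There are at most $J$ errors, and all maps are $1$-Lipschitz. The last output therefore differs from its error-free value by at most $\sqrt{JE}$. If the formula is unsatisfiable, that value is $\alpha'$. Allowing a spare factor $J$ for later use, we obtain

$$\Psi\ge E-2\delta J\sqrt{JE}\ge-\delta^2J^3=-\delta\alpha\quad\text{if the formula is unsatisfiable} \tag{12}$$

*Integer data.* The codes, the thresholds, $J$ and $1/\alpha$ are all at most $2^{O(n+m)}$ in absolute value. Lemma 6 therefore applies with $A=2^{O(n+m)}$. It gives a real $\mathbf Y\ge0$ bounded by $2^{O(n+m)}$. By (11) and (12), the minimum loss $\mathcal L(\mathbf Y)$ lies on one side or the other of a known interval of length $\delta\alpha/\omega\ge2^{-O(n+m)}$.

The function $\sqrt{\mathcal L}$ is the distance from the observed elements of $\mathbf Y$ to a cone. It is positively homogeneous and $1$-Lipschitz. Let $\mathbf Y'$ be a non-negative integer matrix within one of $M\mathbf Y$ in each element. Then

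$$|\mathcal L(\mathbf Y')-M^2\mathcal L(\mathbf Y)|\le2M\|\mathbf Y\|_F\sqrt{(F+1)J}+(F+1)J$$

The gap grows as $M^2$. For a suitable $M=2^{O(n+m)}$, an estimate of $\mathcal L(\mathbf Y')$ to within one therefore decides satisfiability.

The construction uses rational arithmetic and the square roots in Lemma 2, which are needed to $O(n+m)$ bits. It takes time $N(n+m)^{O(1)}$.

*Conclusion.* Take $C$ from (H) for the value $\varepsilon/\nu$, and let $m\le Cn$. Since $J\ge2^{n/\nu}$, the elements of $\mathbf Y'$ are at most $J^c$ for a constant $c$. An algorithm running in time $O(J^{\nu-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/\nu)n}n^{O(1)}$, contrary to (H). ■

**Proof of Theorem 2**

Use $\nu=P+1$ groups. Build selectors for the first $P$ groups as before, with a weight $K$ to be fixed below. Let $x$ be the output of the last selector, and tie its column through all subsequent sites.

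At such a site, let $\tilde{\mathbf z}$ consist of the other $F-1$ entries, each increased by $hx$. This translation does not affect junction constraints. At a site without a missing value, completing the square gives

$$\mathbf z^T\mathbf G\mathbf z=x^2+\frac{\tilde{\mathbf z}^T\tilde{\mathbf G}\tilde{\mathbf z}}{1-h^2}$$

Here $\tilde{\mathbf G}^{-1}$ has unit diagonal and off-diagonal elements $-\tilde h$, where

$$\tilde h=\frac h{1-h}=\frac1{p^2+F-2}\le\frac13$$

Since $F-1\ge3$, Lemmas 4 and 5 apply to the variables $\tilde{\mathbf z}$, with $\tilde h$ in place of $h$.

A *branch* is one site with a missing value, followed by a chain of folds in the variables $\tilde{\mathbf z}$. The chain has a constant weight $\tilde K$ and $O(m)$ sites. Let $\xi$ be its input. The site with the missing value names $x$ and one more entry, which is tied to the input entry of the chain and so equals $\xi-hx$.

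Write $\omega_0=\omega p^2$ and $K'=\tilde K/(1-h^2)$. That site costs $\omega_0x^2+\omega_0(\xi-hx)^2$. The chain costs $x^2$ per site, plus $K'\xi^2$, plus the left sides of (5) divided by $1-h^2$. Now

$$\omega_0(\xi-hx)^2+K'\xi^2=(\omega_0+K')(\xi-\lambda x)^2+\lambda hK'x^2,\qquad \lambda=\frac{h\omega_0}{\omega_0+K'}\in(0,1)$$

Count $\xi-\lambda x$ as one more error. A branch then costs at least $a_*x^2$ plus the sum of its squared errors, and the cost $a_*x^2$ is attained with all errors zero. The number $a_*=O(m)$ is the same for all branches. It is rational, with a denominator $D_0$ that depends only on $F$ and $p$.

For each assignment of the last group, with code $o$, append $D_0$ branches. Choose their folds by Lemma 5 for the number $x+o$, taking $\lambda'=-\lambda o$. When $x$ is a sum of selected codes, their error-free output is $\alpha\chi(x+o)+\alpha'$.

Take $K=O(Nm)$ to be a multiple of $K_0$ that is at least $8N$ and at least the integer $ND_0a_*$. Append $(K-ND_0a_*)\times[x]$. The coefficient of $x^2$ after the selectors is now exactly $K$, so the costs telescope as in a chain. Again $N\le J=O(Nm)$.

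In (10), replace $y-\alpha'$ by its sum over all branches. There are at most $J$ branches, so (11) and (12) remain valid. The rest of the proof of Theorem 1 applies with $\nu=P+1$. ■

**Proof of Theorem 3**

(a) Repeat the two preceding proofs with $P=(2k-1)F$. Let the first $F$ selectors be peak selectors, the next $F$ valley selectors, and so on alternately. Each column then has the $2k-1$ windows required by Lemma 6.

(b) Take $F=3$ and $k=n$, and add dummy variables until there are $P$ of them. Use the construction for complete data with one variable in each group, so that $N=2$. There are $P$ selectors and $O(Pm)$ folds, each with a bounded number of sites. The codes, the factors $(-\rho)^{f-P}$, the thresholds and $1/\alpha$ have polynomially many bits. The bounds in Lemma 6 do not depend on $k$. The integer instance is therefore computed in polynomial time, and its minimum to within one decides satisfiability. ■
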